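# Testing the dimension of a noisy random geometric graph: statistical and low-degree thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $n$ nodes at random on a torus of fixed dimension $m$. Join pairs within sup-distance $r$ with probability $p$, and all other pairs with probability $q<p$. We study tests of $m$ when $r,p,q$ are unknown. Let $\tau=(2r)^m$ and let $\lambda$ be the signal-to-noise ratio of one pair. We assume that $p\asymp q$, that $p$ is bounded away from one, and that $\tau$ and $1/(n\tau)$ are polynomially small. The dimension becomes identifiable sharply at $n\tau\,\mathrm{kl}(p,q)=2\log(1/\tau)$. A polynomial-time test based on signed pentagons and diamonds is consistent when $n^5\lambda^5\tau^8+n^4\lambda^5\tau^6\to\infty$. For polynomially small $\lambda$, this condition is necessary for all polynomials of degree up to a small power of $n$. It lies strictly between the low-degree threshold for detecting the geometry and the spectral threshold $n\lambda\tau^2\asymp1$. If the connection function is an unknown decreasing function of Euclidean distance and $n\tau^4\to\infty$, the low-degree threshold rises to the spectral threshold.

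**MSC2020:** 62F03, 05C80, 68Q17. **Keywords:** hypothesis test, random geometric graph, dimension, low-degree polynomial.

## 1. Introduction

Random geometric graphs (RGGs) explain the edges of a network by proximity in a hidden space. They have been fitted, for example, to protein interaction networks [10]. Any such fit needs the dimension of the space. Yuan and Yu [19] test the dimension $m$ of an RGG on the sup-norm torus, using the fact that its clustering coefficient tends to $(3/4)^m$. Related estimators appear in [2, 8].

Observed networks have missing and spurious edges, and clustering confounds these errors with dimension. Deleting a quarter of the edges at random turns $(3/4)^m$ into $(3/4)^{m+1}$. In this paper, we ask how much noise a dimension test can tolerate when the error rates and the radius are unknown.

Let $\tau$ be the volume of a connection ball and $\lambda$ the signal-to-noise ratio of one pair. Under condition (A) below, we find the following critical orders for the signal per node, $n\tau\lambda$.

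| Method | Unknown quantities | Critical order of $n\tau\lambda$ |
|---|---|---|
| unrestricted | $m,r,p,q$ | $\log(1/\tau)$, with sharp constant |
| efficient | $m$, with $\tau,\lambda$ given | $\tau^{-1/3}$ |
| efficient | $m,r,p,q$ | $\min\{\tau^{-3/5},(n/\tau)^{1/5}\}$ |
| efficient | $m,r,p,q$ and an isotropic connection function | $\tau^{-1}$, if $n\tau^4\to\infty$ |

In the last three rows, the upper bounds are polynomial-time algorithms. The lower bounds hold for low-degree polynomials and assume polynomially small $\lambda$. Such bounds are standard evidence of hardness, but they do not cover all algorithms. In this sense, not knowing $r,p,q$ costs nothing statistically and costs a power of $n$ computationally.

For $m=1$, our model is a version of the small-world model [17, 7]. The closest work is by Mao, Wein and Zhang. They found the low-degree exponents $\tau^{-1/3}$ for detecting this geometry and $\tau^{-1}$ for recovering it [13]. They also located the statistical thresholds up to logarithmic factors [14]. Under (A), we obtain the sharp statistical constant in every fixed dimension.

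Rush, Skerman, Wein and Yang [15] showed that counting planted communities can be as hard, for low-degree polynomials, as finding them. Dimension behaves differently: it has a threshold of its own, strictly between the two exponents of [13].

Signed cycles were used to estimate growing dimensions in noiseless models in [6, 3]. Combining subgraph counts to cancel nuisance parameters is an idea used in [9]. Our low-degree bounds start from the method of [16, 15], and our statistical lower bound uses a truncated second moment as in [1, 4].

**Notation.** We write $a_n\asymp b_n$ if the ratio is bounded above and below by positive constants. Constants $C$ may change from line to line. "Whp" means with probability tending to one, and $\Rightarrow$ denotes convergence in law. A graph $F$ is identified with its edge set. It has $v(F)$ nodes, $e(F)$ edges and $\mathrm{aut}(F)$ automorphisms, and $\mathrm{rk}(F)$ is the size of a spanning forest. The cycle of length $j$ is $C_j$. The diamond $\Diamond$ is $K_4$ minus an edge. Finally, $\mathrm{kl}(a,b)$ is the Kullback–Leibler divergence between Bernoulli laws.

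## 2. The hypotheses and the proposed test

**Definition 2.1.** Let $X_1,\dots,X_n$ be independent uniform points of $\mathbb R^m/\mathbb Z^m$, let $d$ be the sup-distance, and put $W_{ij}=I[d(X_i,X_j)\le r]$. In the noisy RGG $\mathcal G_n(m,r,p,q)$, the variables $A_{ij}$, $i<j$, are independent given $X$, with
$$\mathbb P(A_{ij}=1\mid X)=q+(p-q)W_{ij}.$$

The model of [19] is the case $p=1$, $q=0$. We observe only $A$ and test
$$H_0:m=m_0,\qquad H_1:m\ne m_0 .$$
The unknown parameters $r,p,q$ may depend on $n$. Put
$$\tau=(2r)^m,\quad \delta=p-q,\quad \rho=q+\delta\tau,\quad \lambda=\frac{\delta^2}{\rho(1-\rho)},\quad \theta=n\lambda\tau^2 .$$
Our main assumption is that, for fixed $c>0$ and $m_*$,
$$m\le m_*,\qquad n^{c-1}\le\tau\le n^{-c},\qquad 0<q<p\le\min\{q/c,\,1-c\}.\tag{A}$$
It implies $\mathrm{kl}(p,q)\asymp\lambda=O(1)$.

Let $\hat\rho$ be the observed edge density. Define $T_F$ as the average, over injective maps $\iota:V(F)\to[n]$, of
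$$\prod_{ab\in F}\frac{A_{\iota(a)\iota(b)}-\hat\rho}{\sqrt{\hat\rho(1-\hat\rho)}} .$$
Let $\mu_F$ be the mean of this product with $\rho$ in place of $\hat\rho$, and set
$$\Delta_F=n^{v(F)}\lambda^{e(F)}\tau^{2v(F)-2}.$$
We abbreviate the subscript $C_j$ to $j$. Thus $\Delta_j=\theta^j/\tau^2$ and $\Delta_\Diamond=\lambda\Delta_4$.

**Proposition 2.2.** *Assume (A). For $F\in\{C_3,C_4,C_5,\Diamond\}$,*
$$\mu_F=\lambda^{e(F)/2}\tau^{v(F)-1}\big(c_F^m+O(\tau)\big),\qquad (c_3,c_4,c_5,c_\Diamond)=\Big(\tfrac34,\tfrac23,\tfrac{115}{192},\tfrac7{12}\Big).$$
*If $\Delta_F\to\infty$, then $T_F/\mu_F\to1$ in probability.*

If $\tau$ and $\lambda$ are given, $T_3$ therefore determines $m$ once $\Delta_3\to\infty$. When they are unknown, they cancel from two ratios:
$$\frac{\mu_3\mu_5}{\mu_4^2}\to a_5^m,\qquad \frac{\mu_4\mu_\Diamond}{\mu_3^3}\to a_\Diamond^m,\qquad a_5=\frac{1035}{1024},\quad a_\Diamond=\frac{224}{243}.$$
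Let $\hat m_5$ and $\hat m_\Diamond$ be the integers nearest to
$$\frac{\log|T_3T_5/T_4^2|}{\log a_5}\qquad\text{and}\qquad\frac{\log|T_4T_\Diamond/T_3^3|}{\log a_\Diamond}.$$
Set $\hat m=\hat m_5$ if $T_4^3/T_3^4\ge n^{-1/2}$, and $\hat m=\hat m_\Diamond$ otherwise. The proposed test rejects $H_0$ if $\hat m\ne m_0$. It takes $O(n^5)$ operations. Its performance is governed by
$$\Lambda_n=\Delta_5+\Delta_\Diamond=n^5\lambda^5\tau^8+n^4\lambda^5\tau^6 .$$
For a test of prescribed level near the threshold, we use
$$Z_5=\sqrt{\frac{n^5}{10}}\Big(T_5-a_5^{m_0}\frac{T_4^2}{T_3}\Big),\qquad Z_\Diamond=\frac{n^2}{2}\Big(T_\Diamond-a_\Diamond^{m_0}\frac{T_3^3}{T_4}\Big).$$

**Theorem 2.3.**

1. *If (A) holds and $\Lambda_n\to\infty$, then $\hat m=m$ whp.*
2. *Instead of (A), let $m$ be fixed, $0\le q<p\le1$, $\rho\le1-c$, $\tau\to0$ and $n\tau\delta^2/p\ge1$. If $\Delta_5\to\infty$, then $\hat m_5=m$ whp.*
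3. *Assume (A), $\theta\to0$, $\lambda\to0$ and $\Delta_4\to\infty$. Then, for $F=C_5$,*
$$Z_F-\sqrt{n^{v(F)}/\mathrm{aut}(F)}\;\mu_F\big(1-a_F^{m_0-m}\big)\Rightarrow N(0,1).$$
*If also $n^4\rho^5\to\infty$, this holds jointly for $C_5$ and $\Diamond$, with independent limits.*

Part 2 covers light noise, including the whole noiseless regime of [19]. In part 3 the centering vanishes under $H_0$. These results are asymptotic. Since $a_5$ is close to one, large networks may be needed in practice.

## 3. Optimality of the test

For two laws $\mathbb P,\mathbb P'$ of a graph, define
$$\chi_D^2(\mathbb P',\mathbb P)=\sup_f\frac{(\mathbb E'f-\mathbb Ef)^2}{\mathrm{Var}_{\mathbb P}(f)},$$
where $f$ ranges over nonconstant multilinear polynomials in $A$ of degree at most $D$. If $\chi_D^2$ is bounded, no such polynomial separates the laws by a growing number of standard deviations. If it tends to zero, none separates them by any fixed fraction of a standard deviation.

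**Theorem 3.1.** *There is $c_1=c_1(c)>0$ with the following property. Let $\mathbb P=\mathcal G_n(m,r,p,q)$ satisfy (A), $\lambda\le n^{-c}$ and $\Lambda_n=O(1)$. Fix $m'\ne m$ and let $D\le n^{c_1}$. There is a model $\mathbb P'$ of dimension $m'$ with*
$$\rho'=\rho,\qquad \tau'\sim\Big(\frac{2187}{2048}\Big)^{m'-m}\tau,\qquad \delta'\sim\Big(\frac{256}{243}\Big)^{m'-m}\delta,$$
*such that*
$$\log\big(1+\chi_D^2(\mathbb P',\mathbb P)\big)\le(1+o(1))\Gamma_n,$$
*where*
$$\Gamma_n=\frac{n^5}{10}(\mu_5'-\mu_5)^2+\frac{n^4}{4}(\mu_\Diamond'-\mu_\Diamond)^2\asymp\Lambda_n .$$
*If $\Delta_3\to0$, then $\chi_D^2\to0$ also when $\mathbb P'$ has dimension $m'$ and the same $\rho,\tau,\lambda$, and when $\mathbb P'$ is the Erdős–Rényi law $G(n,\rho)$.*

The threshold thus matches Theorem 2.3 with no logarithmic loss. The constant matches too. When $\Lambda_n\asymp1$, the quantity $\Gamma_n$ is asymptotically the squared shift of $(Z_5,Z_\Diamond)$, and $e^{\Gamma_n}-1$ is the $\chi^2$-divergence between two standard normal laws with that squared shift.

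Without a limit on computation, far less signal is needed. Put
$$I_n=\frac{n\tau\,\mathrm{kl}(p,q)}{2\log(1/\tau)} .$$

**Theorem 3.2.** *Assume (A) and fix $\eta\in(0,1)$.*

1. *If $I_n\le1-\eta$, the total variation distance between $\mathcal G_n(m,r,p,q)$ and $G(n,\rho)$ tends to zero. Hence no test distinguishes two such models with the same $\rho$.*
2. *There is an estimator, depending only on $A,c,m_*,\eta$, that equals $m$ whp whenever $I_n\ge1+\eta$.*

Finally, we let the connection function be unknown. A *profile* is a continuous nonincreasing function $f:[0,\infty)\to[0,1]$ that is strictly decreasing where positive, with $f(0)=1$ and $\int_{\mathbb R^m}f(|x|)\,dx<\infty$. In the *profile model*, we take $W_{ij}=f(d_2(X_i,X_j)/r)$, where $d_2$ is the Euclidean torus distance. Here $\tau=r^m\int f(|x|)\,dx$, $\rho=\mathbb EA_{12}$, and $\lambda,\theta$ are defined as before.

**Theorem 3.3.** *Consider profile models satisfying (A).*

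1. *There is a polynomial-time estimator, depending only on $A$ and $c$, that equals $m$ whp for every fixed profile whenever $\theta\to\infty$.*
2. *There are profiles $f_1,\dots,f_{m_*}$, one in each dimension, with the following property. If $\limsup\theta<1$ and $n\tau^4\to\infty$, any two of the corresponding models with the same $\rho,\tau,\lambda$ have $\chi_D^2\to0$ for $D\le n^{c_1}$, for some fixed $c_1>0$.*

For $m_*=2$, the two profiles are the Cauchy kernel on the line and the Gaussian kernel in the plane.

## 4. Proof of main results

Throughout, $k=n\tau$, $\ell=\log(1/\tau)$ and $\bar W=W-\tau$. For a pair $e$, write
$$Y_e=\frac{A_e-\rho}{\sqrt{\rho(1-\rho)}}=\sqrt\lambda\,\bar W_e+\xi_e .$$
Given $X$, the $\xi_e$ are independent and centered. Under (A) their conditional variances are bounded. By translation invariance the $Y_e$ are orthonormal, so their average $\bar Y$ is $O_P(1/n)$.

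We first prove two lemmas. Fix a connected graph $F$ with $v$ nodes, and put $\nu_F=\lambda^{e(F)/2}\tau^{v-1}$. For $S\subseteq F$, let $t_S$ be the average over injective placements of $F$ of
$$\prod_{e\in S}\xi_e\prod_{e\in F\setminus S}\sqrt\lambda\,\bar W_e .$$

**Lemma 4.1.** *Under (A), $|\mathbb Et_S|\le C\nu_F$ and*
$$\mathrm{Var}(t_S)\le\frac{C\nu_F^2}{n\,\theta^{\mathrm{rk}(S)}\lambda^{|S|-\mathrm{rk}(S)}} .\tag{1}$$
*The same bounds hold if some factors $\bar W_e$ are replaced by $\tau$.*

*Proof.* Integrating along a spanning forest gives
$$\mathbb E\prod_{e\in H}(W_e+\tau)\le C\tau^{\mathrm{rk}(H)}\tag{2}$$
for each fixed multigraph $H$. This bounds the mean.

Two placements are uncorrelated unless they share a node and put $S$ on the same set of pairs. If they share $u$ nodes, then $u\ge\mathrm{rk}(S)+1$, and such pairs of placements form a fraction $O(n^{-u})$ of all pairs.

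Let $\kappa$ be the number of components of $(V(F),F\setminus S)$. Since $F$ is connected, $\kappa\le\mathrm{rk}(S)+1$, and each component contains a shared node. Condition on the shared positions and apply Cauchy–Schwarz. This reduces the covariance bound to (2) for two copies of $(V(F),F\setminus S)$ glued along the same $u$ nodes. That multigraph has rank $2v-u-\kappa$. The contribution to $\mathrm{Var}(t_S)/\nu_F^2$ is therefore at most
$$C\tau^{2-\kappa}k^{-u}\lambda^{-|S|}.\tag{3}$$
Since $k\ge1$, the bounds on $u$ and $\kappa$ give (1). Only $|\bar W|\le W+\tau$ was used. ∎

**Lemma 4.2.** *Consider two models $\mathbb P,\mathbb P'$ with uniform positions on tori of any dimensions, conditionally independent edges, and the same edge density. Suppose that in each of them*
$$\mathbb E[Y_{ij}\mid X]=w(X_i-X_j)-\textstyle\int w$$
*for an even function $w$ with $0\le w\le\sqrt\lambda$ and $\int w\le\sqrt\lambda\,\tau$, where $\tau\le1$. Suppose also that $\lambda\le n^{-c/2}$, that $\theta=n\lambda\tau^2$ has $\limsup\theta<1$, and that $\mathrm{Var}_{\mathbb P}(Y_e\mid X)\ge\sigma^2=1-o(1)$. Then there is $c_1(c)>0$ such that, for $D\le n^{c_1}$,*
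$$\log(1+\chi_D^2)\le\sum_{F\in\{\Diamond,C_3,\dots,C_D\}}\frac{n^{v(F)}(\mu'_F-\mu_F)^2}{\mathrm{aut}(F)\,\sigma^{2e(F)}}+O\Big((\theta+\lambda)\frac{\lambda\theta^4}{\tau^2}\Big).\tag{4}$$
*Moreover, $|\mu_F|,|\mu_F'|\le8\nu_F$ for each $F$ in the sum.*

*Proof.* Following [15], define $R$ on edge sets by
$$\mu'_H=\sum_{B\subseteq H}R(B)\,\mu_{H\setminus B},\qquad \mu_\emptyset=\mu'_\emptyset=1 .$$
For $f$ multilinear in $Y$, checking on monomials gives $\mathbb E'f=\sum_HR(H)\,\mathbb E\,\partial_Hf$. Expanding $f$ around $\mathbb E[Y\mid X]$ and using Jensen's inequality gives
$$\mathrm{Var}_{\mathbb P}(f)\ge\mathbb E\,\mathrm{Var}(f\mid X)\ge\sum_{H\ne\emptyset}\sigma^{2|H|}(\mathbb E\,\partial_Hf)^2 .$$
By Cauchy–Schwarz, $\chi_D^2\le\sum_{1\le|H|\le D}R(H)^2\sigma^{-2|H|}$.

By translation invariance, $\mu$ and $\mu'$ are multiplicative over graphs that share at most one node. Hence so is $R$. All three vanish on a single edge, and thus on every graph with a leaf. It follows that
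$$\log(1+\chi_D^2)\le\sum_{\substack{H\text{ connected and leafless}\\1\le|H|\le D}}R(H)^2\sigma^{-2|H|}.\tag{5}$$
Cycles and diamonds cannot be split into two nonempty leafless graphs. For them $R(H)=\mu'_H-\mu_H$, which gives the sum in (4).

Now let $H$ have $v$ nodes and $v+j$ edges, with $j\ge1$. Suppressing nodes of degree two writes $H$ as a union of at most $3j$ paths between at most $2j$ nodes. A subgraph $B$ has nonzero moment only if it is a union of these paths. Integrating out the interior of a path of length $l$ gives the kernel $w^{*l}-(\int w)^l$. Expand these differences and integrate along a spanning forest. For a union $B$ of $t$ paths, this gives
$$|\mu_B|,\ |\mu'_B|\le2^t\lambda^{|B|/2}\tau^{\mathrm{rk}(B)} .$$
The same argument applies to cycles, and proves the last assertion of the lemma.

Solving the recursion gives
$$R(H)=\sum(-1)^t\mu'_{B_0}\mu_{B_1}\cdots\mu_{B_t},$$
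summed over ordered partitions of $H$ in which only $B_0$ may be empty. At most $(3j+1)^{3j}$ terms are nonzero, and $\sum_i\mathrm{rk}(B_i)\ge v-1$. Therefore
$$|R(H)|\le(6j+2)^{3j}\lambda^{(v+j)/2}\tau^{v-1}.$$

The endpoints and lengths of the paths determine $H$ up to isomorphism. So there are at most $(Cjv)^{Cj}n^v$ such graphs on $[n]$. Absorb $\sigma^{-2}$ into $\lambda$. For $v_0\in\{4,5\}$, the graphs with a given $j$ and with $v\ge v_0$ contribute at most
$$\tau^{-2}\lambda^j\sum_{v\ge v_0}(Cjv)^{Cj}\theta^v\le\tau^{-2}\theta^{v_0}\big((C'j)^{2C}\lambda\big)^j$$
to (5), where $C$ is absolute. Choose $c_1$ so that $(C'D)^{2C}\le\lambda^{-1/2}$ for large $n$. The terms with $j\ge2$ sum to $O(\lambda^2\theta^4/\tau^2)$. For $j=1$, every graph except the diamond has $v\ge5$, and these contribute $O(\lambda\theta^5/\tau^2)$. ∎

### 4.1. Proof of Proposition 2.2

For $r<1/5$ there is no wrap-around. Independence of the coordinates gives
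$$\mathbb E\prod_{e\in F}W_e=c_F^m\tau^{v(F)-1}.$$
Here $c_j$ is the density at zero of a sum of $j$ independent uniform variables on $[-\frac12,\frac12]$, and $c_\Diamond=\int_{-1/2}^{1/2}(1-|x|)^2dx$. These are the stated values.

Deleting $j\ge1$ edges of $F$ lowers its rank by at most $j-1$. Expanding $\prod(W_e-\tau)$ and using (2) gives the formula for $\mu_F$. For cycles the expansion gives exactly
$$\mu_j=\lambda^{j/2}\tau^{j-1}(c_j^m-\tau).\tag{6}$$

With $\rho$ in place of $\hat\rho$, the statistic $T_F$ equals $\sum_St_S$. For $S=F$, the denominator in (1) is $\Delta_F$. For $S\ne F$ we have $|S|-\mathrm{rk}(S)<|F|-\mathrm{rk}(F)\le2$. The denominator is then at least $\Delta_F/(C\lambda)$ if $\theta\le1$, and at least $\min\{n,\tau^{-2}\}$ if $\theta>1$. So $\sum_St_S/\mu_F\to1$ in probability when $\Delta_F\to\infty$. Taking $S$ to be one edge shows also that $n\theta\to\infty$.

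Centering at $\hat\rho$ adds terms in which some $Y_e$ are replaced by
$$-\bar Y=\sqrt\lambda\,\tau\cdot O_P\big((n\theta)^{-1/2}\big).$$
The last assertion of Lemma 4.1 bounds these terms. The estimated scale contributes a factor $1+O_P(1/(n\sqrt\rho))$, and $n^2\rho\ge n\theta/C$. Whenever $n\theta\to\infty$, the total effect of estimating $\rho$ is therefore
$$O_P\Big(\nu_F\,(n\theta)^{-1/2}\big(1+\Delta_F^{-1/2}\big)\Big).\tag{7}$$
This is $o_P(\mu_F)$ when $\Delta_F\to\infty$. ∎

### 4.2. Proof of Theorem 2.3

*Part 1.* If $\Lambda_n\to\infty$, then $\Delta_3,\Delta_4\to\infty$, so $T_4^3/T_3^4\asymp\tau$ whp. Since $\Delta_5/\Delta_\Diamond=n\tau^2$, the rule whp selects a graph $F$ with $\Delta_F\ge\Lambda_n/C$. Now apply Proposition 2.2.

*Part 2.* Here $\mathrm{Var}(\xi_e\mid X)\le C(1+pW_e/\rho)$. Repeat the proof of Lemma 4.1 for a cycle of length at most five, and expand the product of these variances over $S\ne\emptyset$. Suppose $s_0$ edges take the term $1$ and $s_1$ edges take the term $pW_e/\rho$. The latter edges stay in the glued multigraph, so $\kappa=\max\{s_0,1\}$. Also $u\ge s_0+s_1$ and $k\ge1$. Thus (3) becomes
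$$C\tau^{2-\max\{s_0,1\}}(k\lambda)^{-s_0}(k\delta^2/p)^{-s_1}\le C\max\{\tau,\tau^2\theta^{-s_0}\}\le C\max\{\tau,\Delta_5^{-1}\}.$$
The term $S=\emptyset$ contributes $O(1/n)$. Since $n\theta\to\infty$ and $n^2\rho\to\infty$, estimating $\rho$ is negligible as before. Hence $T_j/\mu_j\to1$ for $j=3,4,5$, and (6) finishes the proof.

*Part 3.* The bounds in Section 4.1, including (7), give
$$T_F=\mu_F+t_F+o_P(n^{-v(F)/2})$$
for all four graphs, where $t_F=O_P(n^{-v(F)/2})$ is the pure noise term.

Couple $A$ with $G(n,\rho)$ by using one uniform variable for each pair. Let $Y'_e$ be the standardized edges of $G(n,\rho)$. Then $\mathbb E[(\xi_e-Y'_e)^2\mid X]\le C|\bar W_e|$. Distinct copies of $F$ are conditionally orthogonal. So replacing $\xi$ by $Y'$ changes $t_F$ by a term of mean square $O(\tau n^{-v(F)})$.

We use Janson's theorem [11]. It states that, for $\rho$ bounded away from one, the standardized signed counts of distinct connected graphs in $G(n,\rho)$ converge to independent standard normal variables, provided $n\rho^{e(H)/v(H)}\to\infty$ for all their nonempty subgraphs $H$. For $C_5$ this requires $n\rho\to\infty$, which follows from $n\rho\ge n\lambda/C\ge\Delta_4/C$. For $\Diamond$ it requires $n^4\rho^5\to\infty$.

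Finally, $T_4^2/T_3$ and $T_3^3/T_4$ approximate $a_5^{-m}\mu_5$ and $a_\Diamond^{-m}\mu_\Diamond$ with relative error $O_P(\Delta_4^{-1/2}+\tau)$. After standardization these errors are $O_P(\sqrt\theta)$ and $O_P(\sqrt\lambda)$, respectively. ∎

### 4.3. Proof of Theorem 3.1

By (6),
$$\frac{\mu_4^3}{\mu_3^4}=\frac{\tau(c_4^m-\tau)^3}{(c_3^m-\tau)^4}\sim\Big(\frac{2048}{2187}\Big)^m\tau .$$
The intermediate value theorem gives $\tau'$ for which this ratio takes the same value in dimension $m'$. Choose $\delta'$ so that $\mu_3'=\mu_3$, and put $q'=\rho-\delta'\tau'$ and $p'=q'+\delta'$. Then $\mu'_4=\mu_4$ exactly, and $\tau',\delta'$ have the stated asymptotics. Since $\delta,\tau\to0$ and $\delta=O(q)$, both $p'$ and $q'$ lie in $(0,1)$ for large $n$.

For $F=C_5,\Diamond$ we have $\mu_F'/\mu_F\to a_F^{m'-m}\ne1$. Hence $\Gamma_n\asymp\Lambda_n$.

The assumption $\Lambda_n=O(1)$ forces $\theta\to0$. Apply Lemma 4.2, with $\lambda,\tau$ enlarged by constant factors and $\sigma^2=q(1-p)/(\rho(1-\rho))$. The terms for $C_3$ and $C_4$ vanish. Those for $C_5$ and $\Diamond$ give $(1+o(1))\Gamma_n$. All remaining terms sum to $O((\theta+\lambda)\Lambda_n)$.

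For the final assertion, the right side of (4) is $O(\Delta_3)$ without any matching of moments. ∎

### 4.4. Proof of Theorem 3.2

We use the identity $\mathrm{kl}(a,b)=\int_b^a\frac{a-x}{x(1-x)}\,dx$. It has the following consequence when $b<a\le Cb$ and $a$ is bounded away from one.

**(K)** For small $\gamma$, moving $a$ and $b$ by $O(\gamma(a-b))$ changes $\mathrm{kl}(a,b)$ by a factor $1+O(\gamma)$.

Below, $\gamma>0$ is a sufficiently small constant depending on $c,m_*,\eta$.

**Part 1.** Here $\lambda k\le C\ell$. Partition the torus into $N=\lfloor1/r\rfloor^m$ equal cubes, whose sides lie in $[r,2r]$. Call a configuration *regular* if every cube holds at most $2k$ points.

Let $X'$ be an independent copy of $X$, with geometric graph $W'$. Put $V_i=(X_i,X_i')$ and $h_e=\bar W_e\bar W'_e$. A *cell* is a product of two cubes. It is *heavy* if it holds at least $\gamma k$ of the points $V_i$. Let $\mathcal E_j$ be the event that $V_1,\dots,V_j$ create no heavy cell and have regular projections. These events decrease with $j$, and Chernoff's bound gives $\mathbb P(\mathcal E_n^c)\le e^{-\gamma k/4}$.

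*Step 1: configurations without heavy cells.* We show that
$$\max_{j\le n}\ \mathbb E\Big[I_{\mathcal E_j}\prod_{e\subset[j]}(1+\lambda h_e)\Big]\le1+o(1).\tag{8}$$
Define
$$\Phi_a(x,x')=\big(I[d(x,0)\le ar]+\tau\big)\big(I[d(x',0)\le ar]+\tau\big).$$
Then $\|\Phi_a\|_2^2\le C_a\tau^2$ and $\Phi_a*\Phi_a\le C_a\tau^2\Phi_{2a}$. On $\mathcal E_j$, also $\sum_{i\le j}\Phi_a(\cdot-V_i)\le C_a\gamma k$.

For an even function $u$ with $\int u=0$ and $|u|\le(b/k)\Phi_a$, put
$$\Xi(u)=\max_{j\le n}\mathbb E\Big[I_{\mathcal E_j}\exp\sum_{i<i'\le j}u(V_i-V_{i'})\Big].$$
The function $g_i=\sum_{i'<i}u(\cdot-V_{i'})$ has mean zero, and $|g_i|\le C_a\gamma b$ on $\mathcal E_{i-1}$. On that event $\int e^{2g_i}\le\exp(K\|g_i\|_2^2)$, where $K=2e^{2C_a\gamma b}$. Exposing the points in order gives
$$\mathbb E\Big[I_{\mathcal E_j}\exp\sum_{i\le j}\big(2g_i(V_i)-K\|g_i\|_2^2\big)\Big]\le1 .$$
Cauchy–Schwarz and Jensen's inequality now yield
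$$\Xi(u)^2\le\max_{i\le n}\mathbb E\big[I_{\mathcal E_{i-1}}e^{Kn\|g_i\|_2^2}\big]\le e^{C_aKb^2}\,\Xi(2Kn\,u*u).$$
The new kernel satisfies the same hypotheses, with $(a,b)$ replaced by $(2a,C_aKb^2\tau)$.

Start with $a=1$ and $b=C\ell$, so that $K\le2\tau^{-C\gamma}$. After one step $b\le\sqrt\tau$. In each later step $K\le3$, and $b$ is multiplied by at most $\tau$. After a bounded number of steps $b\le1/n$, and then the exponent in $\Xi$ is bounded on $\mathcal E_j$. Thus the initial kernel has $\log\Xi(u)\le n^{C\gamma}$, with $C$ independent of $\gamma$.

Write $\prod_{e\subset[j]}(1+z\lambda h_e)=\sum_l\pi_lz^l$. For complex $z$ with $|z|=2$, its modulus is at most
$$\exp\sum_e\big(\lambda h_e\operatorname{Re}z+2\lambda^2h_e^2\big).$$
The exponent has mean $O(\ell^2)$, and its centered kernel is bounded by $C\lambda\Phi_1$. Cauchy's formula therefore gives
$$\mathbb E\big[I_{\mathcal E_j}|\pi_l|\big]\le2^{-l}\exp(n^{C\gamma}).$$
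Take $D=\lfloor n^{c_1}\rfloor$, with $c_1<c$ small enough for Lemma 4.2, and take $C\gamma<c_1$. The terms $l>D$ then contribute $o(1)$ to (8).

For the other terms, Lemma 4.2 with reference law $G(n,\rho)$ gives
$$\sum_{l\le D}\mathbb E\pi_l=\sum_{H\text{ on }[j],\ |H|\le D}\mu_H^2\le1+\chi_D^2\le e^{C\Delta_3}=1+o(1),$$
because $\Delta_3\le C\ell^3\tau$. Inserting $I_{\mathcal E_j}$ changes this sum by at most $n^{2D+1}e^{-\gamma k/4}=o(1)$. This proves (8).

*Step 2: truncation.* For a set $B$ of pairs, the conditional likelihood ratio against $G(n,\rho)$ is
$$L_B(X)=\prod_{e\in B}\big(1+\sqrt\lambda\,\bar W_eY_e\big).$$
Write $L(X)$ when $B$ contains all pairs. Call $S\subseteq[n]$ *clumped* if each cube holds either none or at least $\gamma k$ of the points $X_i$, $i\in S$. Let $\mathcal T$ be the event that $X$ is regular and
$$L_{W[S]}(X)\le e^{(1-\eta/2)|S|\ell}\quad\text{for all clumped }S,\tag{9}$$
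where $W[S]$ is the induced geometric graph.

We claim that $\mathcal T$ holds whp in the geometric model. Whp $X$ is regular and all degrees of $W$ are $(1+o(1))k$. There are then at most $e^{Cs/\gamma}$ clumped sets of size $s$, since each is a subset of the points in at most $s/(\gamma k)$ cubes. By (K), each satisfies
$$|W[S]|\,\mathrm{kl}(p,\rho)\le(1-\eta+o(1))s\ell .$$
For $e\in W$, the variable $\log L_e$ is bounded, with conditional mean $\mathrm{kl}(p,\rho)$ and variance $O(\lambda)$. By Bernstein's inequality, a given $S$ violates (9) with probability at most $e^{-c's\ell}$, for some $c'>0$. A union bound proves the claim.

*Step 3: the second moment.* Let $\mathbb E_0$ denote expectation under $G(n,\rho)$, and put $\tilde L=\mathbb E_X[L(X)I_{\mathcal T}]$. Step 2 gives $\mathbb E_0\tilde L=1-o(1)$.

Given regular $X,X'$, let $S$ be the set of nodes in heavy cells and $s=|S|$. This set is clumped. By (9),
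$$\mathbb E_0\big[L(X)L(X')I_{\mathcal T}\big]\le e^{(1-\eta/2)s\ell}\prod_{e\notin W[S]}(1+\lambda h_e).$$
Consider the pairs outside $W[S]$ that meet $S$. Such a pair has $h_e\le\tau^2$ unless it lies in $W\cap W'$ and joins $S$ to $S^c$. There are at most $9^m\gamma ks$ exceptions. For small $\gamma$, all these pairs together contribute a factor at most $e^{\eta s\ell/4}$.

Now sum over the possible sets $S$. The points of $S$ occupy at most $j=\lfloor s/(\gamma k)\rfloor$ cells. The other points are independent of them and must form a regular configuration with no heavy cell, so (8) applies to them. Moreover,
$$\binom ns N^{2j}(j/N^2)^s\le(C\tau/\gamma)^s .$$
Therefore
$$\mathbb E_0\tilde L^2\le(1+o(1))\sum_{s\ge0}\big(C\tau^{\eta/4}/\gamma\big)^s=1+o(1).$$
So $\tilde L\to1$ in $L^2$. The full likelihood ratio differs from $\tilde L$ by $o(1)$ in $L^1$, which proves part 1.

**Part 2.** *Step 1: the estimator.* Let $J=\lceil\log n\rceil$. A *template* is a map $[n]\to(\mathbb Z/M\mathbb Z)^{m'}$ whose fibers differ in size by at most one, where $m'\le m_*$ and
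$$\tau'=\big((2J+1)/M\big)^{m'}\in[n^{c-1}/2,\ 2n^{-c}].$$
Its graph $H$ joins nodes at sup-distance at most $J$. Put $k'=n\tau'$ and $\ell'=\log(1/\tau')$. All degrees of $H$ are $(1+o(1))k'$.

Let $H_U$ be the set of edges of $H$ that meet $U\subseteq[n]$. For a set $B$ of pairs, let $\bar A(B)$ be the average of $A$ over $B$, and let $\bar p(B)$ be its mean given $X$.

Accept a template at level $b>0$ if $\hat\rho+b\le\min\{2\hat\rho/c,1-c/2\}$ and
$$k'\,\mathrm{kl}(\hat\rho+b,\hat\rho)\ge(2+\eta)\ell',\qquad \bar A(H_U)\ge\hat\rho+b\ \text{ whenever }|U|\ge\gamma n .\tag{10}$$
Output the dimension $m'$ of an accepted pair $(H,b)$ that maximizes $b^2k'$.

*Step 2: a correct template is accepted.* Whp all degrees of $W$ are $(1+o(1))k$. Round $X$ to the grid with $M=\lfloor J/r\rfloor$, and move $o(n)$ nodes to balance the fibers. This gives a template with $k'\sim k$ and $|H\triangle W|=o(nk)$.

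For each $U$ with $|U|\ge\gamma n$, Chernoff's bound gives $\bar A(H_U)\ge p-\gamma\delta/2$ except with probability $e^{-c'nk\lambda}$. Since $k\lambda\to\infty$, this holds whp for all $U$. Also $\hat\rho=q+o_P(\delta)$. By (K), the template is whp accepted at level $(1-\gamma)\delta$. The maximizer therefore satisfies
$$b^2k'\ge(1-3\gamma)\delta^2k .\tag{11}$$
Since $\hat\rho-q=\delta\tau+O_P(\sqrt\rho/n)$, inequality (11) implies $\hat\rho-q=o_P(b)$.

*Step 3: counting templates.* For any template, let $U$ be the set of nodes of degree less than $\gamma\sqrt{kk'}$ in $H\cap W$. We claim that, given $X,m',M$, the number of templates with $|U|=u$ is at most
$$\exp\big(u\ell'+O(n\log\log n)\big).\tag{12}$$
This is immediate for $u=n$. Otherwise $\gamma\sqrt{kk'}\le2k'$, so every node outside $U$ has at least $\gamma^2k/2$ neighbors in $H\cap W$.

Sampling nodes at rate $C_\gamma\log n/k$ shows that there is a set $\Sigma$ of size $O(n\log n/k)$ with two properties. It contains an $(H\cap W)$-neighbor of every node outside $U$. It also contains only $O(\log n)$ $W$-neighbors of any node.

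To encode the template, give $U$, $\Sigma$ and the grid positions of their nodes. For every other node, give such a neighbor in $\Sigma$ and the grid offset from it, which takes polylogarithmically many choices. This proves (12).

Given $X$, the Chernoff–Hoeffding inequality says that $|B|\,\mathrm{kl}(\bar A(B),\bar p(B))>x$ has probability at most $2e^{-x}$. By (12), whp every template satisfies
$$|B|\,\mathrm{kl}\big(\bar A(B),\bar p(B)\big)\le|U|\ell'+O(n\log\log n)\qquad\text{for }B=H_U\text{ and }B=H .\tag{13}$$

*Step 4: the maximizer is correct.* Suppose that its set $U$ has $|U|\ge\gamma n$. We have $|H_U|\ge(1-o(1))k'|U|/2$, and $H_U$ contains at most $\gamma\sqrt{kk'}\,|U|$ edges of $W$. By (11), $q\le\bar p(H_U)\le q+3\gamma b$. Then (10) and (K) give
$$|H_U|\,\mathrm{kl}\big(\bar A(H_U),\bar p(H_U)\big)\ge(1+\eta/4)|U|\ell' .$$
This contradicts (13), because $\ell'\asymp\log n$.

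Hence $|U|<\gamma n$, and (13) gives $|H|\,\mathrm{kl}(\bar A(H),\bar p(H))\le2\gamma n\ell'$. On the other hand, (10) gives $\bar A(H)\ge\hat\rho+b$ and $|H|\,\mathrm{kl}(\hat\rho+b,\hat\rho)\ge n\ell'$. On the interval $[q/2,\hat\rho+b]$, we have $\mathrm{kl}(x,y)\asymp(x-y)^2/q$. It follows that
$$\bar p(H)\ge q+\big(1-O(\sqrt\gamma)\big)b .$$
Since $\bar p(H)=q+\delta|H\cap W|/|H|$, inequality (11) yields
$$|H\cap W|\ge\big(1-O(\sqrt\gamma)\big)\sqrt{|H|\,|W|}.$$
Thus $k'=(1+O(\sqrt\gamma))k$ and $|H\triangle W|=O(\sqrt\gamma\,nk)$.

The triangle counts of $H$ and $W$ therefore differ by $O(\sqrt\gamma\,nk^2)$. They are asymptotic to $(3/4)^{m'}nk'^2/6$, by counting on the grid, and to $(3/4)^mnk^2/6$, by [19]. For small $\gamma$ this forces $m'=m$. ∎

### 4.5. Proof of Theorem 3.3

*Part 1.* Let $B=(q+\delta W_{ij}-\rho)_{i,j}$ and $\kappa=\int f^2/\int f\in(0,1)$, with integrals over $\mathbb R^m$. Whp,
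$$\|B\|_F^2\sim\kappa\,\delta^2n^2\tau,\qquad (1-o(1))\delta k\le\|B\|\le(2+o(1))\delta k .$$
The first relation follows from Chebyshev's inequality. The upper bound on the operator norm follows from row sums, and the lower bound from the test vector $(\cos2\pi X_{i1})_i$.

We use two standard results.

- If edges are independent with probabilities at most $p$, and $np\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{np}$ whp [12, Theorem 5.2].
- Suppose $\|\hat B-B\|\le t/2$, and let $\tilde B$ retain the singular values of $\hat B$ above $t$. Then $\|\tilde B-B\|_F^2\le C(t^2\operatorname{rank}B_0+\|B-B_0\|_F^2)$ for every matrix $B_0$ [18].

Apply them, conditionally on $X$, to $\hat B=A-\hat\rho\mathbf 1\mathbf 1^\top$ with $t=C\sqrt{n\hat\rho}$. This is allowed because $np\ge\theta/(C\tau^2)$.

Obtain $B_0$ by rounding the positions to a grid of mesh about $\gamma r$. Its rank is at most $C_\gamma/\tau$. By dominated convergence, $\mathbb E\|B-B_0\|_F^2\le\epsilon(\gamma)\delta^2n^2\tau$, where $\epsilon(\gamma)\to0$ as $\gamma\to0$. Since $t^2/\tau\asymp\delta^2n^2\tau/\theta$, we get
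$$\|\tilde B-B\|_F^2=o_P(\delta^2n^2\tau),\qquad\|\tilde B-B\|=o_P(\delta k).$$

Put $b=\|\tilde B\|_F^2/(n\|\tilde B\|)$. Whp $b/\delta$ lies in a fixed compact subinterval of $(0,1)$. Join $i\ne j$ when $\tilde B_{ij}>b$. As $f$ is continuous and strictly decreasing at these levels, this graph differs in $o_P(nk)$ pairs from the Euclidean RGG on $X$ with radius $rf^{-1}(b/\delta)$.

Delete all edges at nodes whose degree exceeds twice the average. This removes $o_P(nk)$ edges and leaves degrees $O(k)$. The clustering coefficient then differs by $o_P(1)$ from that of the RGG. The latter tends to $\mathbb P(|U-U'|\le1)$, where $U,U'$ are independent and uniform in the unit ball of $\mathbb R^m$. This convergence is uniform over radii of order $r$, since subgraph counts are monotone in the radius. The limit is strictly decreasing in $m$ [2, Lemma 3], so it identifies $m$.

*Part 2.* We use the classical fact that a $\beta$-stable walk in $\mathbb R^m$ has spectral dimension $2m/\beta$. Put $\beta=2m/m_*$, and let $s_t$ be the density on $\mathbb R^m$ with Fourier transform $e^{-t|\zeta|^\beta}$. It is a scale mixture of Gaussians, hence continuous and strictly decreasing in $|x|$. It satisfies [5]
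$$s_t(0)=s_1(0)\,t^{-m_*/2},\qquad s_t(x)\le Ct|x|^{-m-\beta}.$$
Take $f_m(|x|)=s_1(x)/s_1(0)$ and $t=r^\beta\asymp\tau^{2/m_*}$. Then $s_t(0)=1/\tau$ and $f_m(|x|/r)=\tau s_t(x)$.

Let $g$ be the restriction of $s_t$ to $[-\frac12,\frac12]^m$, viewed on the torus. It differs uniformly by $O(t)$ from the periodization of $s_t$. Both have integral at most one, so their $j$-fold convolutions differ by $O(jt)$. Therefore
$$g^{*j}(0)=\sum_{z\in\mathbb Z^m}s_{jt}(z)+O(jt)=\tau^{-1}j^{-m_*/2}+O(jt),$$
and $(\int g)^j=1+O(jt)$. Uniformly in $j$,
$$\mu_j=(\sqrt\lambda\,\tau)^j\Big(\tau^{-1}j^{-m_*/2}-1+O\big(j\tau^{2/m_*}\big)\Big).$$
The main terms do not depend on $m$.

Lemma 4.2 applies, since $\lambda=\theta/(n\tau^2)=o(n^{-1/2})$. The cycles contribute at most
$$C\tau^{4/m_*}\sum_{j\ge3}j\,(\theta/\sigma^2)^j=o(1).$$
All other terms contribute $O(\lambda\theta^4/\tau^2)=O(1/(n\tau^4))=o(1)$. ∎
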